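# CROSS-FITTED EMPIRICAL LIKELIHOOD UNDER FINITE MOMENTS: SHARP NUISANCE RATES AND A FAILURE OF RATE DOUBLE ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how accurate black-box nuisance estimates must be for root-$n$ inference on a scalar partially linear coefficient when the residuals satisfy only unconditional moment bounds. Suppose the residuals have four moments, and the treatment and outcome regressions are estimated with small $L_2$ errors $r$ and $s$. The minimax separation rate of tests is then $n^{-1/2}+rs+(r\vee s)^{2/3}n^{-1/3}$ for the projection coefficient. It is $n^{-1/2}+rs+s^{1/2}n^{-3/8}$ when the partially linear regression is correctly specified. The usual product condition is therefore insufficient for every procedure: the outcome regression must be estimated at rate $n^{-1/4}$ even if the treatment regression is known. For the projection coefficient we find the minimax rate for every $L_p$ norm and every number $q\ge2$ of moments, given a bounded score variance. We also prove Wilks type theorems for cross-fitted empirical likelihood whose rate conditions match the lower bounds, up to replacing $O$ by $o$. Some of them use a clipped score tuned to the error bounds.

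## 1. INTRODUCTION

Locally robust scores and cross-fitting allow generic machine learning estimates to be used in inference on a low dimensional parameter. The resulting theory is often summarized by *rate double robustness*: if there are two nuisance functions, only the product of their errors has to be $o(n^{-1/2})$, so a good estimate of one compensates for a poor estimate of the other. This paper shows that the compensation has a limit when residuals have finitely many unconditional moments, and locates that limit.

Our starting point is the partially linear model

$$Y=\beta X+h(W)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,W]=0, \tag{1}$$

together with its projection version, in which $\beta=\mathbb E[\mathrm{Cov}(X,Y\mid W)]/\mathbb E[\mathrm{Var}(X\mid W)]$ and the conditional mean is unrestricted. Qiu (n.d., Theorem 2) proves that cross-fitted empirical likelihood has a chi-square limit if the residuals have four moments and *each* nuisance estimate converges at rate $o(n^{-1/4})$ in the sup norm.

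The exponent $1/4$ enters that argument twice (Qiu, n.d., Remark 4). It controls the quadratic bias. It also offsets the largest of the $n$ residuals, which is $o(n^{1/4})$, in a "maximum" norm condition on the score. The first use is familiar. The second looks like a by-product of the proof, and we ask how much of it is real.

Our first contribution is a lower bound. In the sup norm the second requirement can be dropped. In the $L_2$ norm, where guarantees for learners are usually stated, no procedure can drop it. For the projection coefficient, both errors must be $O(n^{-1/4})$. Under (1), the error in $h$ must be $O(n^{-1/4})$, while the treatment regression may converge arbitrarily slowly if the product is small enough. We obtain the exact minimax rates beyond these thresholds. They differ between the two readings of the model.

Our second contribution is a set of matching Wilks type theorems. For scalar $X$, Qiu's theorem remains true with the sup norm replaced by the $L_2$ norm. More generally, for the projection coefficient with at most four moments, the unmodified statistic reaches the minimax threshold in every $L_p$ norm. With more moments it can fail before that threshold, and a clipped score closes the gap.

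The minimax framework is that of Balakrishnan et al. (2023), who obtain the rate $n^{-1/2}+rs$ for the expected conditional covariance of binary variables. Jin et al. (2025) prove lower bounds for (1) with binary or Gaussian treatment. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the product term when the learners' function classes are available. The latter assume bounded noise and list heavy tails as an open direction. We study heavy tails in the original framework, where only error bounds are available.

Existing sufficient conditions exclude the phenomenon found here. They bound the conditional variances (Chernozhukov et al., 2018) or assume consistency in a variance-weighted norm (Shah and Peters, 2020). Two negative results are related in spirit. Mou et al. (2022) show that a weighted norm matters in off-policy estimation with known weights. Li and Neykov (2026) show that replacing a conditional variance bound by an unconditional one can change minimax rates in nonparametric regression. To our knowledge, the additional terms in our rates are new.

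Three of our tools are borrowed: mixing over fine covariate cells (Robins and Ritov, 1997; Robins et al., 2009; see also Shah and Peters, 2020), clipping (Huber, 1964), and the quadratic expansion of empirical likelihood (Owen, 1990; Hjort et al., 2009).

Section 2 gives the general results. Section 3 applies them to mean square rates and treats model (1). Section 4 concludes. Lemmas and proofs are in the appendices.

**Notations.** $\|\cdot\|_p$ is the $L_p$ norm under the law of one observation, with estimated functions held fixed. For $c\ge0$, $[z]_c=\max\{-c,\min\{z,c\}\}$. This map is 1-Lipschitz in each of $z$ and $c$. A *sign* is a uniform variable on $\{-1,1\}$. The symbols $\lesssim$, $\asymp$ and $C$ involve constants that depend only on the parameters $p,q,L$ below. $\chi^2_1(\mu^2)$ is the law of the square of a $N(\mu,1)$ variable.

## 2. MAIN RESULTS

We observe $n$ iid copies of $(Y,X,W)$, with $X$ and $Y$ scalar, and test $\beta=\beta_0$. The nuisance functions are those one estimates under the null,

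$$m_0(W)=\mathbb E[X\mid W],\qquad h_0(W)=\mathbb E[Y-\beta_0X\mid W].$$

Put $u=X-m_0(W)$, $v=Y-\beta_0X-h_0(W)$ and

$$\theta=\mathbb E[uv]=(\beta-\beta_0)\,\mathbb E u^2 .$$

For $\beta_0=0$, $\theta$ is the expected conditional covariance. Given estimates $\hat m,\hat h$, write $a=m_0-\hat m$ and $b=h_0-\hat h$ for their errors. The fitted residuals are

$$U=X-\hat m(W)=u+a,\qquad V=Y-\beta_0X-\hat h(W)=v+b .$$

Both partially linear scores in Qiu (n.d., equations (10) and (11)) have the form $UV$.

Fix $1\le p\le\infty$, $2\le q<\infty$ and $L\ge4$. Our moment conditions are

$$\|u\|_q\vee\|v\|_q\vee\|uv\|_2\le L,\qquad \mathbb Eu^2\wedge\mathbb E[u^2v^2]\ge1/L. \tag{2}$$

Under (2), $|\theta|\asymp|\beta-\beta_0|$, and an oracle who knows $m_0$ and $h_0$ attains the root-$n$ rate.

For the minimax problem, let $\hat m,\hat h$ be arbitrary fixed integrable functions on $[0,1]$. Let $\mathcal P_{p,q}(r,s)$ be the set of laws under which $W$ is uniform on $[0,1]$, (2) holds, $\|a\|_p\le r$ and $\|b\|_p\le s$. None of our upper bounds uses the law of $W$.

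The *separation rate* $\delta_n(\mathcal P)$ of a class $\mathcal P$ is the infimum of the $\delta>0$ for which some test rejects with probability at most $0.05$ at every law in $\mathcal P$ with $\theta=0$, and at least $0.95$ at every law in $\mathcal P$ with $|\theta|\ge\delta$.

Three exponents govern the answer:

$$\sigma=\max\Big\{\frac12,\,1-\frac2q\Big\},\qquad \kappa=\Big(\frac1p+\frac1q-\frac12\Big)_+,\qquad \lambda=\Big(\frac2p-1\Big)_+ .$$

For $0<t\le1$ define the clipped score

$$f_t(U,V)=[UV]_\Lambda,\qquad \Lambda=t^{\sigma-1}+t^{-1/p}\big(r|V|+s|U|\big), \tag{3}$$

and set

$$t_n=\max\Big\{n^{-2},\ (rs)^{1/(\sigma+\lambda)},\ \big((r\vee s)/\sqrt n\big)^{1/(\sigma+\kappa)}\Big\}. \tag{4}$$

**Theorem 1.** *For all $n\ge1$ and $r,s\in[0,1]$, with $\mathcal P=\mathcal P_{p,q}(r,s)$,*

$$\delta_n(\mathcal P)\asymp\inf_{\hat\theta}\sup_{\mathcal P}\mathbb E|\hat\theta-\theta|\asymp \frac1{\sqrt n}+(rs)^{\frac{\sigma}{\sigma+\lambda}}+\Big(\frac{r\vee s}{\sqrt n}\Big)^{\frac{\sigma}{\sigma+\kappa}} . \tag{5}$$

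*The sample mean of $f_{t_n}(U,V)$ attains this rate.*

We now turn to cross-fitting. Split the sample, independently of the data, into a fixed number $K\ge2$ of equal folds $I_k$. For $i\in I_k$, compute $(U_i,V_i)$ from estimates $\hat m_k,\hat h_k$ trained outside $I_k$. For a score $g$, the empirical likelihood ratio is

$$R_n(g)=\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_i\,g(U_i,V_i)=0\Big\},$$

with $\sup\emptyset=0$. The law of the data may depend on $n$, and the law of $W$ is now unrestricted.

**Assumption A.**

(A1) Condition (2) holds, and $u^2v^2$ is uniformly integrable over $n$.

(A2) For deterministic $r_n,s_n\in[0,1]$, with probability tending to one, $\|\hat m_k-m_0\|_p\le r_n$ and $\|\hat h_k-h_0\|_p\le s_n$ for all $k$.

(A3) $\sqrt n\,\theta/\|uv\|_2\to\mu\in\mathbb R$.

Uniform integrability is automatic for a fixed law, and $\mu=0$ under the null.

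**Theorem 2.**

*(a) Under Assumption A, $-2\log R_n(UV)\xrightarrow{d}\chi^2_1(\mu^2)$ provided that*

$$r_n\vee s_n=o(n^{-\kappa}),\qquad r_ns_n=o(n^{-1/2-\lambda}). \tag{6}$$

*(b) Under Assumption A, with $(r_n,s_n)$ used in (3) and (4), $-2\log R_n(f_{t_n})\xrightarrow{d}\chi^2_1(\mu^2)$ provided that*

$$r_n\vee s_n=o(n^{-\kappa/(2\sigma)}),\qquad r_ns_n=o(n^{-1/2-\lambda/(2\sigma)}). \tag{7}$$

*(c) If $\kappa>0$, $r_n\le 1$ and $n^\kappa r_n\to\infty$, there are laws and estimates satisfying Assumption A with $\theta=0$ and $s_n=0$ for which $-2\log R_n(UV)\xrightarrow{p}\infty$.*

*Remark 1.* By Theorem 1, $\delta_n=O(n^{-1/2})$ if and only if (7) holds with $O$ in place of $o$. No test can therefore improve the exponents in (7). For $q\le4$, (6) and (7) coincide, so the unmodified statistic reaches the threshold without tuning. For $q>4$ and $\kappa>0$, parts (b) and (c) show that clipping strictly enlarges the range of validity.

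*Remark 2.* The last term of (5) has a simple informal explanation when $p=2$ and $q=4$. On a set of covariates of probability $t$, the residuals can have size $t^{-1/4}$ and contribute $t^{1/2}$ to $\theta$. On the same set, one nuisance error can have size $rt^{-1/2}$. That error acts as noise and reduces the observable correlation to $t^{1/4}/r$. The $nt$ observations in the set cannot detect this correlation when $nt^{3/2}\lesssim r^2$. A covariance of order $(r^2/n)^{1/3}$ is therefore invisible.

*Remark 3.* The lower bounds are worst-case statements, and the least favorable laws depend on $n$. They are not caused by a failure of uniform integrability. The heavy-tailed constructions in Appendix B contain a small constant $c$. Their separation is polynomial in $c$, and their heavy-tailed part contributes $O(c)$ to $\mathbb E[u^2v^2]$. Letting $c\to0$ slowly gives (A1) and loses only an arbitrarily slowly vanishing factor.

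## 3. APPLICATIONS

### 3.1. Partially linear projection

For $p=\infty$ we have $\kappa=\lambda=0$. Theorem 2(a) then needs only consistency, the product condition, and (A1) with $q=2$. Thus in the sup norm, neither fourth moments nor separate $n^{-1/4}$ rates are needed.

For $p=2$ we have $\kappa=1/q$ and $\lambda=0$. In addition to $rs\lesssim n^{-1/2}$, Theorems 1 and 2 give the following thresholds.

| Moments | Last term of (5) | Threshold for $r\vee s$, any test | Threshold for $r\vee s$, $R_n(UV)$ |
|---|---|---|---|
| $2\le q\le4$ | $\big((r\vee s)/\sqrt n\big)^{q/(q+2)}$ | $n^{-1/q}$ | $n^{-1/q}$ |
| $q>4$ | $\big((r\vee s)/\sqrt n\big)^{(q-2)/(q-1)}$ | $n^{-1/(2q-4)}$ | $n^{-1/q}$ |

In particular,

$$\delta_n\big(\mathcal P_{2,4}(r,s)\big)\asymp n^{-1/2}+rs+(r\vee s)^{2/3}n^{-1/3}. \tag{8}$$

For scalar $X$, Qiu's Theorem 2 therefore holds with $L_2$ rates $o(n^{-1/4})$. In the projection model neither exponent can be lowered, even if the other nuisance function is known.

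The case $q=2$ is extreme. Although the oracle score has bounded variance, root-$n$ inference requires each nuisance function to be estimated at the parametric rate.

### 3.2. Partially linear regression

Model (1) is more restrictive, because any function of $(X,W)$ can serve as an instrument.

**Assumption B.** Model (1) holds. Equivalently, $\mathbb E[v\mid X,W]=\gamma u$ for the constant $\gamma=\beta-\beta_0$.

Let $\mathcal P^{\rm reg}(r,s)$ be the set of laws in $\mathcal P_{2,4}(r,s)$ that satisfy Assumption B.

**Theorem 3.** *There is $c_0>0$, depending only on $L$, such that for all $n\ge1$ and $r,s\in[0,c_0]$,*

$$\delta_n\big(\mathcal P^{\rm reg}(r,s)\big)\asymp n^{-1/2}+rs+s^{1/2}n^{-3/8}. \tag{9}$$

**Theorem 4.** *Let Assumptions A and B hold with $p=2$ and $q=4$. Suppose $r_n\to0$, $s_n=o(n^{-1/4})$ and $r_ns_n=o(n^{-1/2})$. Then there exist $M_n\to\infty$ with $M_nr_n\to0$ and $\sqrt n\,s_n/M_n\to0$. For any such sequence,*

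$$-2\log R_n\big([U]_{M_n}V\big)\xrightarrow{d}\chi^2_1(\mu^2).$$

Correct specification thus removes the separate rate requirement on $\hat m$ and leaves the one on $\hat h$ unchanged. For example, if $m_0$ is known and $s=n^{-1/10}$, the product of the errors is zero. Yet the best separation is $n^{-2/5}$ in (8) and $n^{-17/40}$ in (9).

*Remark 4.* Under alternatives, $h_0=h+(\beta-\beta_0)m_0$. All alternatives in the lower bound of Theorem 3 have $m_0=\hat m$. Taking $\hat m=0$ shows that the lower bound also holds when $s$ bounds the error in the structural function $h$.

## 4. CONCLUDING REMARKS

Under four unconditional moments and mean square guarantees, the rate $n^{-1/4}$ is necessary for a reason unrelated to quadratic bias. A learner may make its largest errors where the residuals are most variable, and no second stage can fully repair this. A theorem that relies on the product rate alone needs an additional assumption, such as bounded conditional variances or a stronger error norm.

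Our results concern a scalar regressor, and Theorem 3 covers only $(p,q)=(2,4)$. The clipped procedures use the bounds $r$ and $s$. We have not shown that their rates can be attained without knowing these bounds.

## APPENDIX A. LEMMAS

**Lemma 1.** *Suppose (2) holds, $\|a\|_p\le r$ and $\|b\|_p\le s$. For $0<t\le1$ put*

$$A=rt^{-1/p},\quad B=st^{-1/p},\quad \bar a=[a]_A,\quad \bar b=[b]_B,\quad \ell=\bar av+\bar bu,$$

*and $G=\{|a|\le A,\ |b|\le B\}$. Then $\mathbb P(G^c)\le2t$, $\mathbb E\ell=0$, and*

$$\|\bar av\|_2\le Lrt^{-\kappa},\qquad \|\bar bu\|_2\le Lst^{-\kappa},\qquad \mathbb E|\bar a\bar b|\le rst^{-\lambda},$$

$$\mathbb E|f_t(U,V)-uv-\ell|\le C(t^\sigma+rst^{-\lambda}).$$

For the next lemma, a *labelled law* $Q$ is a law of $(T,U,V)$, where the label $T$ takes values in a Euclidean space. Under $Q$ define $a=\mathbb E[U\mid T]$, $b=\mathbb E[V\mid T]$, $u=U-a$, $v=V-b$ and $\theta(Q)=\mathbb E[uv]$. Call $Q$ *admissible* for $\mathcal P_{p,q}(r,s)$ if (2) holds, $\|a\|_p\le r$ and $\|b\|_p\le s$. For $\mathcal P^{\rm reg}(r,s)$, require also that $\mathbb E[v\mid U,T]=\gamma u$ for a constant $\gamma$.

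**Lemma 2.** *Let $\mathcal P$ be either class, and let $Q_0,Q_1$ be admissible for it with $\theta(Q_0)=0$. If their $(U,V)$-marginals satisfy $\mathrm{KL}(Q_1^{UV}\|Q_0^{UV})\le1/(2n)$, then $\delta_n(\mathcal P)\ge|\theta(Q_1)|$.*

**Lemma 3.** *Assume (A1) and (A3), and let $\epsilon_n\to0$. Suppose that, with probability tending to one, $g(U_i,V_i)=u_iv_i+\ell_i+d_i$ for all $i$. Suppose also that for each $k$, conditionally on the data outside $I_k$, the pairs $(\ell_i,d_i)_{i\in I_k}$ are iid, and that with probability tending to one their conditional law satisfies*

$$\mathbb E\ell_i=0,\qquad\|\ell_i\|_2\le\epsilon_n,\qquad\mathbb E|d_i|\le\epsilon_n/\sqrt n .$$

*Then $-2\log R_n(g)\xrightarrow{d}\chi^2_1(\mu^2)$.*

## APPENDIX B. PROOFS

**Notation.** Let $\nu=\max\{2,q/2\}$. Then $\sigma=1-1/\nu$, and (2) implies $\|uv\|_\nu\le L^2$. Throughout, $c\in(0,1/2]$ is a sufficiently small constant.

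### Theorem 1.

*Proof.* **Upper bound.** Let $\hat\theta$ be the sample mean of $f_t(U,V)$. By Lemma 1,

$$\mathbb E|\hat\theta-\theta|\lesssim n^{-1/2}+t^\sigma+rst^{-\lambda}+(r\vee s)t^{-\kappa}n^{-1/2}.$$

At $t=t_n$, each of the last two terms is at most $t_n^\sigma$, and $t_n^\sigma$ is at most the right side of (5).

For any estimator, apply Markov's inequality to the test that rejects when $|\hat\theta|\ge\delta/2$. This shows that $\delta_n$ is at most 40 times the minimax risk. It remains to bound $\delta_n$ from below by each term of (5).

**A family of labelled laws.** Let $p<\infty$ and $0<t\le1/2$. Put

$$A=crt^{-1/p},\quad B=cst^{-1/p},\quad S_1=ct^{1/q-1/\nu},\quad S_2=ct^{-1/q}.$$

Then $S_1\le S_2$ and $tS_1S_2=c^2t^\sigma$. Define $Q(D',D)$ as follows. With probability $1-t$, the label is $(0,0,0)$ and $U,V$ are independent signs. With probability $t$, draw independently

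$$(a,b)\sim N\left(0,\begin{pmatrix}A^2&D'\\D'&B^2\end{pmatrix}\right),\qquad (u,v)\sim N\left(0,\begin{pmatrix}S_1^2&D\\D&S_2^2\end{pmatrix}\right),$$

and set $T=(1,a,b)$ and $(U,V)=(u+a,v+b)$.

The Gaussian part contributes at most $Cc^q$ to $\mathbb E|u|^q$ and to $\mathbb E|v|^q$. It contributes at most $3tS_1^2S_2^2\le3c^4$ to $\mathbb E[u^2v^2]$. Also $\|a\|_p\le Ccr$ and $\|b\|_p\le Ccs$, and the sign part gives the lower bounds in (2). Hence $Q(D',D)$ is admissible, with $\theta=tD$. The same holds if $A$ or $B$ is replaced by zero and $D'=0$.

**The second term.** Let $rs>0$ and $D_*=\min\{AB,S_1S_2\}$. The laws $Q(D_*,0)$ and $Q(0,D_*)$ have the same $(U,V)$-marginal. By Lemma 2,

$$\delta_n\ge c^2\min\{rs\,t^{1-2/p},\,t^\sigma\}.$$

Take $t=1/2$ if $p\ge2$, and $t=\frac12(rs)^{1/(\sigma+\lambda)}$ if $p<2$. In both cases $\delta_n\gtrsim(rs)^{\sigma/(\sigma+\lambda)}$.

**The first and third terms.** Replace $B$ by zero and compare $Q(0,0)$ with $Q(0,D)$, where

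$$D=c\min\big\{S_1S_2,\ (A\vee S_1)S_2/\sqrt{nt}\big\}.$$

The Gaussian parts of the two $(U,V)$-marginals have equal variances. Their correlations are $0$ and

$$\varrho=\frac{D}{S_2\sqrt{A^2+S_1^2}}\le c\min\{1,(nt)^{-1/2}\}.$$

By convexity, the divergence between the marginals is at most $-\frac t2\log(1-\varrho^2)\le t\varrho^2\le c^2/n$. Lemma 2 gives $\delta_n\ge tD$.

With $t=1/2$, this yields $\delta_n\gtrsim n^{-1/2}$, which also covers the third term when $\kappa=0$. If $\kappa>0$ and $r>0$, then

$$tD\ge c^3\min\{t^\sigma,\ rt^{-\kappa}/\sqrt n\}.$$

The choice $t=\frac12(r/\sqrt n)^{1/(\sigma+\kappa)}$ gives $\delta_n\gtrsim(r/\sqrt n)^{\sigma/(\sigma+\kappa)}$. Exchanging the two coordinates gives the same bound with $s$.

**The case $p=\infty$.** Here (5) is of order $n^{-1/2}+rs$. The last comparison, with $A=B=0$ and $t=1/2$, gives $n^{-1/2}$.

For the product, let $U=e_1+re_3$ and $V=e_2+se_3$, with independent signs $e_1,e_2,e_3$. The label $T=e_3$ gives $\theta=0$, and a constant label gives $\theta=rs$. Both laws are admissible and have the same marginal, so Lemma 2 applies. □

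### Lemma 1.

*Proof.* Markov's inequality gives $\mathbb P(G^c)\le2t$. Since $\bar a,\bar b$ are functions of $W$, $\mathbb E\ell=0$.

Interpolating between $\|\bar a\|_p\le r$ and $|\bar a|\le A$ gives

$$\|\bar a\|_k\le rt^{-(1/p-1/k)_+}\qquad(1\le k\le\infty),$$

and likewise for $\bar b$. Hölder's inequality with $1/k=1/2-1/q$ gives the bounds on $\bar av$ and $\bar bu$. The choice $k=2$ gives the bound on $\bar a\bar b$.

Write $f=f_t(U,V)$ and $H=t^{-1/\nu}$, so that $\Lambda=H+A|V|+B|U|$.

**On $G$.** We have $UV=uv+\ell+ab$, and also $UV=uv+aV+bU-ab$. The second identity gives $|UV|-\Lambda\le|uv|-H+|ab|$. Hence

$$|f-uv-\ell|\le(|uv|-H)_++2|\bar a\bar b|.$$

The right side has expectation at most $L^{2\nu}H^{1-\nu}+2rst^{-\lambda}$, and $H^{1-\nu}=t^\sigma$.

**On $G^c$.** Put $a^*=|a|\vee A$ and $b^*=|b|\vee B$. We claim that

$$|f-\ell|\le H+6|uv|+3(Ab^*+Ba^*). \tag{10}$$

There are four cases.

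- If $|u|\le a^*$ and $|v|\le b^*$, then $|f|\le\Lambda\le H+2Ab^*+2Ba^*$ and $|\ell|\le Ab^*+Ba^*$.
- If $|u|>a^*$ and $|v|>b^*$, then $|f|\le|UV|\le4|uv|$ and $|\ell|\le2|uv|$.
- If $|u|\le a^*$ and $|v|>b^*$, then $|UV-aV|\le2|uv|$ and $0\le\Lambda-A|V|\le H+2Ba^*$. Since $[aV]_{A|V|}=\bar aV$, the Lipschitz property gives $|f-\bar aV|\le2|uv|+H+2Ba^*$. Moreover, $|\bar aV-\ell|=|\bar ab-\bar bu|\le Ab^*+Ba^*$.
- The remaining case is symmetric to the third.

This proves (10). By Hölder's inequality,

$$\mathbb E[(H+|uv|)\mathbb I\{G^c\}]\le Ct^\sigma,\qquad \mathbb E[a^*\mathbb I\{G^c\}]\le2tA+r(2t)^{1-1/p}\le4rt^{1-1/p},$$

and similarly for $b^*$. Thus $G^c$ contributes at most $C(t^\sigma+rst^{1-2/p})\le C(t^\sigma+rst^{-\lambda})$. □

### Lemma 2.

*Proof.* For $j=0,1$, choose a measurable map $\tau_j$ on $[0,1)$ that sends Lebesgue measure to the law of $T$ under $Q_j$. For an integer $N$ and $\xi=(\xi_0,\dots,\xi_{N-1})\in[0,1)^N$, let

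$$T_{j,\xi}(w)=\tau_j\big((Nw+\xi_{\lfloor Nw\rfloor})\bmod1\big).$$

Define $P_{j,\xi}$ by drawing $W$ uniformly, drawing $(U,V)$ from $Q_j(\cdot\mid T=T_{j,\xi}(W))$, and setting

$$X=\hat m(W)+U,\qquad Y=\beta_0X+\hat h(W)+V.$$

For every $\xi$, the triple $(T_{j,\xi}(W),U,V)$ has law exactly $Q_j$, and $(U,V)$ depends on $W$ only through the label. Hence $P_{j,\xi}\in\mathcal P$, with parameter $\theta(Q_j)$.

Now draw $\xi$ uniformly. Outside an event of probability at most $n^2/N$, the $W_i$ lie in distinct cells. Given such $W_i$, the labels are iid, so the $(U_i,V_i)$ are iid from $Q_j^{UV}$. By Pinsker's inequality, the mixtures $\int P_{j,\xi}^{\otimes n}d\xi$ are within total variation distance $1/2+2n^2/N$ of each other. For large $N$ this is less than $0.95-0.05$, so no test separates the two families. □

### Lemma 3.

*Proof.* The conditional Chebyshev and Markov inequalities, applied on each fold, give

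$$\sum_i(\ell_i+d_i)=o_p(\sqrt n),\qquad \sum_i(\ell_i+d_i)^2\le2\sum_i\ell_i^2+2\Big(\sum_i|d_i|\Big)^2=o_p(n).$$

Let $x_i=g(U_i,V_i)/(\sqrt n\|uv\|_2)$. Uniform integrability gives the Lindeberg condition for $u_iv_i$ and the weak law for $u_i^2v_i^2$. Therefore

$$S:=\sum_ix_i\xrightarrow{d}N(\mu,1),\qquad\sum_ix_i^2\xrightarrow{p}1,\qquad\max_i|x_i|\xrightarrow{p}0.$$

The concave function $F(z)=\sum_i\log(1+zx_i)$ thus equals $zS-z^2/2+o_p(1)$ uniformly on compact sets. Since $S$ is tight, with probability tending to one $F$ has a stationary point $\hat z$, and $F(\hat z)=S^2/2+o_p(1)$.

For any feasible weights and any $z$ with all $1+zx_i>0$, Jensen's inequality gives $\sum_i\log\{nw_i(1+zx_i)\}\le0$. Hence

$$-\log R_n(g)\ge F(z). \tag{11}$$

The weights $w_i=1/\{n(1+\hat zx_i)\}$ are feasible and give equality at $\hat z$. So $-2\log R_n(g)=S^2+o_p(1)$. □

### Theorem 2.

*Proof.* In (a) and (b) we apply Lemma 1 on each fold, conditionally on its training data.

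(a) By (6), we can choose $t$ with $nt\to0$ so slowly that $(r_n+s_n)t^{-\kappa}\to0$ and $\sqrt n\,r_ns_nt^{-\lambda}\to0$. With probability tending to one, every observation lies in its set $G$. On that set $UV=uv+\ell+\bar a\bar b$. Lemma 3 applies with $d=\bar a\bar b$.

(b) Condition (7) gives $\sqrt n\,t_n^\sigma\to0$. By (4),

$$(r_n\vee s_n)t_n^{-\kappa}\le\sqrt n\,t_n^\sigma,\qquad r_ns_nt_n^{-\lambda}\le t_n^\sigma.$$

Lemma 3 applies with $d=f_{t_n}-uv-\ell$.

(c) Here $p<\infty$. Let $j=\lfloor(n^\kappa r_n)^{1/3}\rfloor$, so that $j\to\infty$ and $j\le n^{1/3}$. Use deterministic estimates with $b=0$. Outside a set of covariates of probability $j/n$, let $a=0$ and let $u,v$ be independent signs. On that set, let $u=0$, $a=r_n(n/j)^{1/p}$ and

$$v=\begin{cases}-n^{1/q}&\text{with probability }j^{-2},\\ n^{1/q}/(j^2-1)&\text{otherwise.}\end{cases}$$

Then $\mathbb E[v\mid W]=0$, $\mathbb E|v|^q\to1$, $|uv|\le1$ and $\|a\|_p=r_n$. So Assumption A holds for large $n$, with $\theta=0$.

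With probability tending to one, at least $j/2$ observations fall in the set and none of them has $v<0$. Each of them has $UV\ge r_nn^{\kappa+1/2}/j^3\ge\sqrt n$. Inequality (11) holds for any scaling of the scores, and gives

$$-\log R_n(UV)\ge\sum_i\log(1+U_iV_i/\sqrt n)\ge\tfrac j2\log2-O_p(1).\qquad\square$$

### Theorem 3.

*Proof.* **Upper bound.** For $0<M\le\infty$, put $\Delta=[U]_M-u$. Then $|\Delta|\le(|a|\wedge2M)+|u|\mathbb I\{|u|>M\}$, and

$$\|\Delta\|_2\le r+L^2/M,\qquad \big\||a|\wedge2M\big\|_4\le(2Mr)^{1/2}. \tag{12}$$

Take $M=1/r$, with $\Delta=0$ if $r=0$, and write $\tilde U=[U]_M$. Then $\|\Delta\|_2\le Cr$ and $\|\tilde U\|_4\le C$.

Let $\Gamma=n^{1/4}$, and define $\phi$ by $\phi(0)=0$ and $\phi'(y)=\min\{1,(2-|y|/\Gamma)_+\}$. We use the sample mean of $\tilde U\phi(V)$. Since $|\phi(V)|\le|v|+(|b|\wedge2\Gamma)$, its standard deviation is at most

$$n^{-1/2}\|\tilde U\|_4\|\phi(V)\|_4\le Cn^{-1/2}\{1+(\Gamma s)^{1/2}\}=C(n^{-1/2}+s^{1/2}n^{-3/8}).$$

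To compute its mean, write $\phi(V)=\phi(b)+\phi'(b)v+w$. The function $\phi'$ is $\Gamma^{-1}$-Lipschitz and constant on $[-\Gamma,\Gamma]$. Hence $|w|\le\Gamma^{-1}v^2\,\mathbb I\{|b|+|v|>\Gamma\}$. By the Hölder and Markov inequalities,

$$\mathbb E|\tilde Uw|\le\frac C\Gamma\Big(\frac{s^2}{\Gamma^2}+\frac1{\Gamma^4}\Big)^{1/4}\le C(s^{1/2}n^{-3/8}+n^{-1/2}).$$

Next, $|\mathbb E[\tilde U\phi(b)]|=|\mathbb E[\Delta\phi(b)]|\le Crs$.

Finally, Assumption B gives $\mathbb E[\tilde U\phi'(b)v]=\gamma\,\mathbb E[\tilde U\phi'(b)u]$. For small $c_0$,

$$\big|\mathbb E[\tilde U\phi'(b)u]-\mathbb Eu^2\big|\le L\|\Delta\|_2+L^2\,\mathbb P(|b|>\Gamma)^{1/2}\le C(r+s)\le\tfrac12\mathbb Eu^2 .$$

Since $\theta=\gamma\mathbb Eu^2$, the term $\mathbb E[\tilde U\phi'(b)v]$ vanishes under the null and always has absolute value at least $|\theta|/2$. Chebyshev's inequality gives the upper bound in (9).

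**The terms $n^{-1/2}$ and $rs$.** For the first, use a constant label and standard bivariate normal laws with correlations $0$ and $c/\sqrt n$. For the second, let $U=G_1+rG_3$ and $V=G_2+sG_3$, with independent standard normal $G_1,G_2,G_3$. Compare the label $G_3$ with a constant label. All four laws are admissible, since Gaussian regressions are linear. Lemma 2 gives both terms.

**The term $s^{1/2}n^{-3/8}$.** We may assume $s\ge n^{-1/4}$, since otherwise this term is below $n^{-1/2}$. We construct two admissible laws with $a=0$. Under the null, a chain of small nuisance errors will imitate a slope $\gamma$ at all values of $|U|$ except the largest. A widely spread nuisance error will conceal the discrepancy there.

*Step 1: parameters.* Let $\omega=n^{1/8}s^{1/2}\ge1$. Let $\psi$ be the probability mass function on $\mathbb Z$ proportional to $(1+k^2/\omega^2)^{-2}$, and write $\nabla^2\psi(k)=\psi(k+1)-2\psi(k)+\psi(k-1)$. With absolute constants,

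$$\psi(0)\asymp\frac1\omega,\quad\sum_kk^2\psi(k)\le C\omega^2,\quad|\psi(k-1)-\psi(k)|\le\frac{C\psi(k)}{\omega},\quad|\nabla^2\psi(k)|\le\frac{C\psi(k)}{\omega^2}. \tag{13}$$

The first two bounds follow by comparison with integrals. The last two hold because $(1+x^2)^{-2}$ dominates its first two derivatives up to a constant, and changes by a bounded factor on unit intervals.

For a large constant $C_1\ge2$, choose $M=2^J$ with $C_1\omega/s\le M<2C_1\omega/s$. Put

$$\tau=cM^{-4},\qquad\gamma=\frac{c^2}{M^2\omega},\qquad\pi_j=\frac{8^{-j}}M\quad(1\le j\le J).$$

*Step 2: the null law.* Let $e$ be a sign, independent of the other draws. The law $Q_0$ is a mixture of four groups, with distinct labels across groups.

- *Chain.* For $j=1,\dots,J$, with probability $\pi_j$ the label is $(j,e)$ and $V=y_je$. Given the label, $U=2^{j-1}e$ with probability $2/3$ and $U=-2^je$ with probability $1/3$.
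- *Reservoir.* With probability $\tau$, there is a single label and $(U,V)=(Me,Me\zeta)$, where $\zeta$ is uniform on $\{-1,0,1\}$.
- *Mask.* With probability $\tau$, the label is $k\sim\psi$ and $(U,V)=(Me,Mk)$.
- *Bulk.* With the remaining probability, which is at least $3/4$, there is a single label and $U,V$ are independent signs.

The law of $U$ does not depend on the numbers $y_j$. It satisfies $|U|\ge1$ and $\mathbb EU^4\le1+\sum_j\pi_j16^j+2c\le5$, so $\mathbb EU^2\le3$. Define

$$F_j=\gamma\,\mathbb E[U^2\mathbb I\{|U|<2^j\}]\quad(0\le j\le J),\qquad y_j=\frac{3F_j}{\pi_j2^j}\le9\gamma M4^j\quad(1\le j\le J).$$

Note that $F_0=0$. In every group, $a=0$ and $\mathbb E[v\mid U,T]=0$. Thus $Q_0$ satisfies the regression restriction with slope zero.

*Step 3: the alternative law.* Let $m_2=\mathbb E[U^2;\text{ not mask}]\le3$ and

$$\eta=\frac{\gamma m_2}{\tau M^2\psi(0)}=\frac{c\,m_2}{\omega\psi(0)}\le Cc.$$

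Obtain $Q_1$ from $Q_0$ by three changes. The probabilities involved are valid for small $c$.

1. In the reservoir, move conditional probability $\eta\psi(0)$ from $\zeta=0$ to $\zeta=1$.
2. In the mask, set $V=Mk+Me\xi$. Given $(k,e)$, let $\xi=1$ with probability $\eta\mathbb I\{ek\ge1\}+\gamma$, let $\xi=-1$ with probability $\eta\mathbb I\{ek\ge1\}$, and let $\xi=0$ otherwise.
3. Give the chain, the reservoir and the bulk one common label $*$.

In the mask, $\mathbb E[V\mid U,k]=Mk+\gamma U$. So there $a=0$, $b=Mk$ and $\mathbb E[v\mid U,T]=\gamma u$.

Now consider the label $*$. Link $j$ of the chain contributes $F_j$ to $\mathbb E[UV]$ on $\{|U|=2^{j-1}\}$, and $-F_j$ on $\{|U|=2^j\}$. The bulk contributes zero. The reservoir contributes $\tau M^2\eta\psi(0)=\gamma m_2$ on $\{|U|=M\}$. Therefore

$$\mathbb E[UV;\,T=*,\,|U|=2^j]=\begin{cases}F_{j+1}-F_j,&j<J,\\ \gamma m_2-F_J,&j=J.\end{cases}$$

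In both cases this equals $\gamma\,\mathbb E[U^2;\,T=*,\,|U|=2^j]$. Given $T=*$, the law of $(U,V)$ is invariant under a joint change of sign. It follows that $\mathbb E[V\mid U,T=*]=\gamma U$, and that $a=b=0$ on this label.

So $Q_1$ satisfies the regression restriction with slope $\gamma$, and

$$\theta(Q_1)=\gamma\,\mathbb EU^2\ge\frac{c^2s^2}{4C_1^2\omega^3}=\frac{c^2}{4C_1^2}\,s^{1/2}n^{-3/8}.$$

*Step 4: admissibility.* Under either law, for large $C_1$ and small $c$,

$$\|b\|_2^2\le\sum_j\pi_jy_j^2+\tau M^2\sum_kk^2\psi(k)\le162\gamma^2M^2+\frac{C\omega^2}{M^2}\le s^2,$$

$$\mathbb Ev^4\le1+2\tau M^4+\sum_j\pi_jy_j^4\le1+2c+2\cdot9^4(\gamma M^2)^4\le3.$$

Together with $\mathbb Eu^4\le5$, these give the upper bounds in (2). The bulk gives the lower bounds. The other three groups contribute at most $2c+Cc^4$ to $\mathbb E[u^2v^2]$.

*Step 5: divergence.* The chain and the bulk contribute the same measure to both $(U,V)$-marginals. In the reservoir and the mask, $(U,V)=(Me,Mei)$ for an integer variable $i$ that is independent of $e$. Under $Q_0$, these two groups give the value $i$ a total mass of at least $\tau\psi(i)$. Under $Q_1$, this mass changes by $\tau\Psi(i)$. Writing $\psi_+(i)=\psi(i)\mathbb I\{i\ge1\}$,

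$$\Psi(i)=\gamma\{\psi(i-1)-\psi(i)\}+\eta\nabla^2\psi_+(i)+\eta\psi(0)\big(\mathbb I\{i=1\}-\mathbb I\{i=0\}\big).$$

We have

$$\nabla^2\psi_+(i)=\mathbb I\{i\ge1\}\nabla^2\psi(i)+\psi(1)\mathbb I\{i=0\}-\psi(0)\mathbb I\{i=1\},$$

and $\psi(1)-\psi(0)=\frac12\nabla^2\psi(0)$. The boundary terms therefore combine to give

$$\Psi(i)=\gamma\{\psi(i-1)-\psi(i)\}+\eta\nabla^2\psi(i)\big(\mathbb I\{i\ge1\}+\tfrac12\mathbb I\{i=0\}\big).$$

By (13), $|\Psi(i)|\le Cc\,\psi(i)/\omega^2$. Bounding the Kullback–Leibler divergence by the chi-square divergence,

$$\mathrm{KL}(Q_1^{UV}\|Q_0^{UV})\le\tau\sum_i\frac{\Psi(i)^2}{\psi(i)}\le\frac{Cc^3}{M^4\omega^4}\le\frac{Cc^3s^4}{\omega^8}=\frac{Cc^3}n.$$

Lemma 2 completes the proof. □

### Theorem 4.

*Proof.* A suitable $M=M_n$ exists because $(1\vee\sqrt n\,s_n)r_n\to0$. By (2) and (A3), $\gamma=O(n^{-1/2})$.

Choose $t$ with $nt\to0$ and $s_nt^{-1/4}\to0$, and define $\bar b$ as in Lemma 1. With probability tending to one, $b=\bar b$ at every observation. On that event, with $\Delta=[U]_M-u$,

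$$[U]_MV=uv+\ell+d,\qquad\ell=\Delta(v-\gamma u)+\bar bu,\qquad d=\Delta(\gamma u+b).$$

We work conditionally on the training data. Assumption B gives $\mathbb E\ell=0$. By (12) and uniform integrability,

$$\|\Delta v\|_2\le L(2Mr_n)^{1/2}+\|uv\,\mathbb I\{|u|>M\}\|_2\to0.$$

Also $\|\gamma\Delta u\|_2\le C|\gamma|\to0$, and $\|\bar bu\|_2\le Ls_nt^{-1/4}\to0$ by Lemma 1. Finally,

$$\mathbb E|d|\le(r_n+L^2/M)(L|\gamma|+s_n)=o(n^{-1/2}).$$

The conclusion follows from Lemma 3. □

## REFERENCES

Balakrishnan, S., Kennedy, E., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

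Hjort, N. L., McKeague, I. W., and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *The Annals of Statistics*, 37(3):1079–1111.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Mou, W., Wainwright, M. J., and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Owen, A. (1990). Empirical likelihood ratio confidence regions. *The Annals of Statistics*, 18(1):90–120.

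Qiu, C. (n.d.). Cross-fitted empirical likelihood on high dimensional semiparametric models. Working paper, London School of Economics.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48(3):1514–1538.
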